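# Forecast Combination With Outlier Protection for a Whole Family of Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng & Yang (2015) proved an oracle inequality with penalty of order $\log N/n$ for combining $N$ forecasts over $n$ periods under an outlier protective $L_{210}$-loss. Their theorem requires a loss fixed in advance, an outlier weight small enough for strong convexity, and errors with exponential moments. We relax all three requirements. Assuming only a known bound on the conditional mean squared errors of the candidates, we combine them into one predictive distribution, from which each user derives the point forecast for his or her own loss.

A randomized version satisfies an oracle inequality with leading constant one for all $L_{210}$-losses with parameters in a fixed compact set, convex or not. The penalty is of order $\log(Nn)/n$ if the loss or its conditional risk is strongly convex with a fixed modulus. Otherwise there is one more term, controlled by the number of large errors.

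For uniformly strongly convex losses with bounded parameters, a deterministic version attains three penalties at once: $\log N/n$ for a loss named in advance, $\log(Nn)/n$ for the $L_{210}$-losses, and $\log N/n+n^{-2/3}$ for a nonparametric class with quadratic tails. The terms $\log n/n$ and $n^{-2/3}$ are unavoidable, given at least four and at least a constant times $\log n$ candidates, respectively. Computational efficiency is not addressed.

*Keywords:* Forecast combination, Outlier protection, Oracle inequality, Heavy tails, Defensive forecasting, Omniprediction

## 1. Introduction

A published forecast usually has many users, and they do not agree on what an error costs. A manufacturer may care mostly about average accuracy, while its supplier may care mostly about avoiding one very large miss. When several candidate forecasts are available, one would like a combination that serves both.

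The literature that began with Bates & Granger (1969) mostly combines forecasts under one given loss. For the AFTER scheme of Yang (2004), the guarantee is an oracle inequality: the average risk of the combination exceeds that of the best candidate by at most a small penalty. Cheng & Yang (2015) brought outlier protection into this framework through the $L_{210}$-loss, which adds a smoothed count of large errors to the absolute and squared errors. Their Theorem 1 gives a penalty of order $\log N/n$.

That theorem has three limitations. First, the weight on large errors must be small enough to keep the loss strongly convex. Every choice with a positive outlier weight in their tables violates this constraint. Their Theorem 2 has no such constraint, but it bounds a Kullback–Leibler risk under a parametric error model. Second, the errors must have exponential moments, which excludes the heavy tails that typically produce outliers. Third, all parameters of the loss must be chosen before combining, and the guarantee concerns that choice alone.

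For a single loss, later work has weakened some of these assumptions. Wintenberger (2024) obtains fast rates with high probability from curvature of the conditional risk. For the squared loss and bounded candidates, Moulin et al. (2025) obtain a penalty of order $\log(Nn)/n$ under a conditional second moment bound, which they do not need to know.

Serving several losses with one forecast was studied by Chernov & Vovk (2009), the closest precursor of our method. For probability forecasts and $M$ mixable proper losses, their penalty is of order $\log(NM)/n$. Liu et al. (2026) obtain the order $n^{-2/3}$ for the class of all mixable proper losses. The general problem is now called omniprediction (Gopalan et al., 2022). Rates near $n^{-1/2}$ are known for broad classes of losses with binary outcomes (Okoroafor et al., 2025) and for quantile forecasts (Kim et al., 2026). Gopalan et al. (2024) and Lu et al. (2025) treat bounded real outcomes and more general losses than ours, at rates no faster than $n^{-1/2}$. We know of no faster rate for a continuum of forecast error losses with a real-valued outcome.

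In this paper, we address the three limitations together under a second moment condition. We also determine, for two classes of strongly convex losses, the price of not knowing the user's loss. Our lower bounds use a feature that is absent when a probability is scored directly by proper losses: different losses call for different point forecasts, and a single distribution restricts how those forecasts can vary together.

Section 2 introduces the loss families. Section 3 presents the method and its oracle inequalities, and section 4 gives the lower bounds. Section 5 concludes. The proofs are collected in the appendix.

## 2. Families of Outlier Protective Losses

### 2.1. A Deficiency of a Single Point Forecast

For a loss $L$ and a distribution $P$ with finite variance, the *Bayes forecast* $a_L(P)$ is the smallest minimizer of $a\mapsto\int L(y-a)\,dP(y)$. We call a function $F$ *$\kappa$-convex* if $F(e)-\kappa e^2$ is convex. If such an $F$ is minimized at $a^*$, then

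$$F(a)-F(a^*)\ge\kappa(a-a^*)^2. \tag{1}$$

**Example 1.** Let the observations be iid on $\{-1,1\}$ with mean $1/2$. The Bayes forecasts under $e^2$ and $e^2+|e|$ are $1/2$ and $3/4$. Take these as the two candidates. By (1), the two excess risks of any point forecast $a$ sum to at least $(a-1/2)^2+(a-3/4)^2\ge1/32$. So no single point forecast has a vanishing penalty under both losses.

We therefore let the combination report a distribution $\hat P_t$. A user with loss $L$ forecasts $y_t$ by

$$\hat y^*_{L,t}=a_L(\hat P_t).$$

The user needs neither the candidates nor the past data.

### 2.2. The $L_{210}$ Family

Let $S(x)$ equal $0$ for $x\le0$, $1-(1-x)^2$ for $0\le x\le1$, and $1$ for $x\ge1$. Fix $B\ge1$. The family $\mathcal L_{210}$ consists of the losses

$$L_\theta(e)=e^2+u|e|+v_1S\Big(\frac{e-b_1}{\rho_1}\Big)+v_2S\Big(\frac{-e-b_2}{\rho_2}\Big), \tag{2}$$

where $\theta=(u,v_1,v_2,b_1,b_2,\rho_1,\rho_2)\in[0,B]^5\times[1/B,B]^2$.

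The loss of Cheng & Yang, multiplied by $m/\alpha_1$, has this form with

$$u=m/\alpha_1,\quad v_i=\alpha_2m^2/\alpha_1,\quad b_i=r_i|\gamma_i|m,\quad \rho_i=(1-r_i)|\gamma_i|m.$$

An infinite threshold corresponds to $v_i=0$. Their constraint on $\alpha_2/\alpha_1$ is exactly $v_i<\rho_i^2$ for $i=1,2$.

All jumps of $L_\theta'$ are upward. Between the jumps, $L_\theta''$ equals $2-2v_i/\rho_i^2$ on the $i$-th ramp and $2$ elsewhere. Thus $L_\theta$ is $\kappa$-convex whenever $v_i\le(1-\kappa)\rho_i^2$ for $i=1,2$.

### 2.3. General Synthetic Losses

For $0<\kappa\le1$, let $\mathcal S_\kappa$ be the class of $\kappa$-convex losses $L\ge0$ with $L(0)=0$ whose right derivative is

$$L'(e)=c_1\max(e,0)+c_2\min(e,0)+\phi_1(e)-\phi_2(e).$$

Here $0\le c_i\le5B^2$, and the $\phi_i$ are arbitrary nondecreasing functions with $|\phi_i|\le5B^2$.

This nonparametric class contains every $\kappa$-convex member of $\mathcal L_{210}$. It also allows asymmetric quadratic, lin-lin and Huber components, and any number of smoothed outlier thresholds.

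## 3. Forecast Combination for a Family of Losses

### 3.1. The Defensive Combination

There are $N\ge2$ candidates, and $\hat y_{j,t}$ is the forecast of $y_t$ by candidate $j$. Let $E_t$ denote expectation given the information available before $y_t$ is observed, which includes the $\hat y_{j,t}$. Any random numbers used by the method are independent of the data, and $E_t$ averages over them too. We need one condition.

**Condition A:** There is a known $\sigma>0$ such that $E_t(y_t-\hat y_{j,t})^2\le\sigma^2$ almost surely for all $j$ and $t$.

Conditions 1 and 2 of Cheng & Yang imply Condition A with $\sigma^2=\tau^2+H_2(0)$, in their notation.

Put $x_t=y_t-\hat y_{1,t}$ and $f_{j,t}=\hat y_{j,t}-\hat y_{1,t}$, and write $Ph=\int h\,dP$. Then $|f_{j,t}|\le2\sigma$, and the conditional law $Q_t$ of $x_t$ belongs to

$$\mathcal P=\{P:\ Px^2\le\sigma^2\},$$

which we equip with the weak topology.

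The method maintains exponential weights on a countable list of *checks*. Check $i$ has a prior $\pi_i>0$, with $\sum_i\pi_i\le1$, and a rate $\lambda_i>0$. It also has a function $h_{i,t}(P,x)$ and a size $d_{i,t}(P)$. These are determined measurably by the current candidate forecasts, are continuous, and satisfy

$$|h_{i,t}(P,x)|\le d_{i,t}(P)(1+|x|).$$

With $\psi(z)=\max\{-1,\min(z,1)\}$, define

$$z_{i,t}(P,x)=\lambda_i\{h_{i,t}(P,x)-Ph_{i,t}(P,\cdot)\},\qquad s_{i,t}(P)=2(1+\sigma)\lambda_id_{i,t}(P),$$

and $G_{i,t}=\exp\{\psi(z_{i,t})-s_{i,t}^2\}$. The weights are

$$W_{i,t}=\frac{\pi_i\prod_{k<t}G_{i,k}(P_k,x_k)}{\sum_{i'}\pi_{i'}\prod_{k<t}G_{i',k}(P_k,x_k)}.$$

At time $t$, we choose $P_t\in\mathcal P$ such that

$$\sup_{Q\in\mathcal P}\sum_iW_{i,t}\,QG_{i,t}(P_t,\cdot)\le1+t^{-2}. \tag{3}$$

Lemma 1 shows that this is always possible. A check gains weight when the past distributions underestimated its function, and (3) keeps the total weight from growing much.

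Choosing a forecast in this way is defensive forecasting (Chernov & Vovk, 2009; Chernov et al., 2010). The truncation follows the idea of Catoni (2012), and the comparison of predicted with actual losses follows Gopalan et al. (2023).

### 3.2. $L_{210}$-losses Without the Convexity Constraint

Fix a horizon $n$ and a nonempty set $\mathcal L\subseteq\mathcal L_{210}$, which may be a single loss or the whole family.

The Bayes forecast of a nonconvex loss can jump when the distribution changes slightly. To control this, the *randomized version* adds to $P_t$ an atom of mass of order $1/n$ at a random location. It reports the result, shifted by $\hat y_{1,t}$, as $\hat P_t$. Its checks are listed in the proof.

For a loss $L$, a candidate $j$ and $\kappa\in(0,1]$, let $e^*_t=y_t-\hat y^*_{L,t}$ and $e_{j,t}=y_t-\hat y_{j,t}$. The lack of convexity that is actually encountered is measured by

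$$D=\Big(\sum_{t=1}^nE\Big[2L\Big(\frac{e_t^*+e_{j,t}}2\Big)-L(e_t^*)-L(e_{j,t})+\frac\kappa2(e_t^*-e_{j,t})^2\Big]\Big)_+. \tag{4}$$

**Theorem 1.** *Under Condition A, the randomized version satisfies, for every $L\in\mathcal L$, every $j$ and every $\kappa\in(0,1]$,*

$$\frac1n\sum_{t=1}^nEL(y_t-\hat y^*_{L,t})\le\frac1n\sum_{t=1}^nEL(y_t-\hat y_{j,t})+\frac Cn\Big(\frac\Lambda\kappa+\sqrt{\frac{\Lambda D}\kappa}\Big), \tag{5}$$

*where $C$ depends only on $\sigma$ and $B$, and*

$$\Lambda=\log N+\log\min(|\mathcal L|,n)+\log\log\frac{16+D}\kappa.$$

*For each $\delta\in(0,1)$, with probability at least $1-\delta$, the same inequality holds simultaneously for all $L$, $j$ and $\kappa$, with $E$ replaced by $E_t$ in (4) and (5) and $\log(1/\delta)$ added to $\Lambda$. The method does not depend on $\kappa$ or $\delta$.*

**Remarks:**

1. If $v_i\le(1-\kappa)\rho_i^2$ for $i=1,2$, then $D=0$. For fixed $\kappa$, the penalty is of order $\log N/n$ when $|\mathcal L|=1$, and of order $\log(Nn)/n$ when $\mathcal L=\mathcal L_{210}$.

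2. We also have $D=0$ if each conditional risk $a\mapsto E_tL(y_t-a)$ is $\kappa$-convex, even when $L$ is not convex. For example, let $v=\max(v_1,v_2)$, and suppose that $y_t$ has a conditionally independent additive normal component with variance $s^2\ge v/2$. The normal density $p$ satisfies $\int(p'')_-<1/(2s^2)$, and the outlier part of (2) lies in $[0,v]$. The conditional risk therefore has second derivative at least $1$, so $\kappa=1/2$ works however steep the ramps are.

3. In general, let $\beta_i=(v_i-(1-\kappa)\rho_i^2)_+$ and $\beta=\max_i\beta_i$. Let $K$ be the expected number of periods in which $e_t^*$ or $e_{j,t}$ falls outside $[-b_2,b_1]$. Then
$$D\le\beta K.$$
Indeed, $L$ is the sum of a $\kappa$-convex loss and a function $X$ consisting of the two ramps with weights $\beta_i$. Since $X$ first decreases and then increases,
$$2X((e+e')/2)-X(e)-X(e')\le|X(e)-X(e')|.$$
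The right side is at most $\beta$ and vanishes when $e,e'\in[-b_2,b_1]$.

4. Taking $\kappa=1$ and $K\le n$ gives a penalty of order at most $\sqrt{\log(Nn)/n}+\log(Nn)/n$, uniformly over $\mathcal L_{210}$.

The proof of Theorem 1 is given in the Appendix.

### 3.3. Strongly Convex Synthetic Losses

For strongly convex losses, neither randomization nor knowledge of $n$ is needed. Fix $\kappa$ and a nonempty finite set $\mathcal L_0\subset\mathcal S_\kappa$ of losses of special interest. The *deterministic version* reports $P_t$ shifted by $\hat y_{1,t}$. Its checks are again listed in the proof.

**Theorem 2.** *Under Condition A, the deterministic version satisfies, for every $n\ge1$ and every $L\in\mathcal S_\kappa$,*

$$\frac1n\sum_{t=1}^nEL(y_t-\hat y^*_{L,t})\le\min_{1\le j\le N}\frac1n\sum_{t=1}^nEL(y_t-\hat y_{j,t})+C\,\frac{\log N+\Gamma_n(L)}n.$$

*Here $C$ depends only on $\sigma$, $B$ and $\kappa$, and $\Gamma_n(L)$ is the smallest applicable value among*

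$$\log(2|\mathcal L_0|)\ \text{ if }L\in\mathcal L_0,\qquad \log(2n)\ \text{ if }L\in\mathcal L_{210},\qquad n^{1/3}\ \text{ in all cases.}$$

*For each $\delta\in(0,1)$, with probability at least $1-\delta$, the inequality holds simultaneously for all $n$ and $L$, with $E$ replaced by $E_t$ and $\log N$ by $\log(N/\delta)$.*

**Remarks:**

1. Let $\mathcal L_0$ consist of one loss that satisfies the constraint of Cheng & Yang, and choose $B$ and $\kappa$ accordingly. Theorem 2 then gives the bound of their Theorem 1, up to the constant in the penalty, with second moments in place of exponential moments. The same reported distributions also serve every other loss in $\mathcal S_\kappa$.

2. The complexity of the loss class is added to $\log N$ and does not multiply it. When $N\ge n$, serving all $\kappa$-convex $L_{210}$-losses costs no more in order than serving one.

3. The method differs from the $L_{210}$-AFTER, and its forecasts need not be convex combinations of the candidates. It uses $\sigma$, much as the learning rate in Theorem 1 of Cheng & Yang uses the constants in their conditions.

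The proof of Theorem 2 is given in the Appendix.

## 4. Lower Bounds

Consider any rule that maps the past observations and the past and current candidate forecasts to a distribution $\hat P_t$ with finite variance. The rule may be randomized and may know $n$. Its worst-case cumulative penalty over a class $\mathcal L$ is

$$\mathcal R_n(\mathcal L)=\sup\ \sup_{L\in\mathcal L}\ \max_j\sum_{t=1}^nE\big[L(y_t-\hat y^*_{L,t})-L(y_t-\hat y_{j,t})\big].$$

The first supremum is over all processes and candidates that satisfy Condition A.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every rule and every $n\ge1$.*

*(a) If $\sigma\ge2$, $N\ge4$ and $\mathcal L$ contains $e^2+u|e|$ for all $u\in[0,1]$, then*
$$\mathcal R_n(\mathcal L)\ge c\{\min(n,\log N)+\log(2n)\}.$$

*(b) If $\sigma\ge2$, $N\ge11\log n+26$ and $\kappa\le5/6$, then*
$$\mathcal R_n(\mathcal S_\kappa)\ge c\{\min(n,\log N)+n^{1/3}\}.$$

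*(c) Let $L$ be a loss (2) with $v_1=v_2=v$, $b_1=b_2=b$, $\rho_1=\rho_2=\rho$ and $v>\rho^2$. If $\sigma\ge2b+\rho$, then $\mathcal R_n(\{L\})\ge c_L\sqrt n$, where $c_L>0$ depends only on $L$.*

**Remarks:**

1. Under their stated conditions and $\log N\le n$, parts (a) and (b) show that Theorem 2 is optimal up to constants for $\mathcal S_\kappa\cap\mathcal L_{210}$ and for $\mathcal S_\kappa$. The constructions use bounded data, so stronger moment conditions would not help.

2. Each loss in part (a), taken alone, admits a cumulative penalty of order $\log N$. The term $\log n$ is thus entirely the price of serving them with one distribution.

3. Part (c) shows that the square root term in Theorem 1 cannot be deleted. For symmetric losses and unrestricted error distributions, the fast rate fails as soon as $v$ exceeds the threshold $\rho^2$ of Cheng & Yang. The proofs of part (c) and of the $\log N$ terms are standard arguments, included for completeness.

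The proof of Theorem 3 is given in the Appendix.

## 5. Conclusion

Under a known bound on the conditional mean squared errors, one sequence of predictive distributions competes with the best candidate under every $L_{210}$-loss with parameters in a fixed compact set. A heavy weight on outliers is allowed, at a cost governed by the number of large errors. For uniformly strongly convex losses and sufficiently many candidates, the cumulative price of not knowing the loss is of order $\log n$ in the $L_{210}$ family and $n^{1/3}$ in the nonparametric class.

Some questions remain open. We have not given a fast algorithm for (3) or a version that adapts to $\sigma$. For nonconvex losses, our worst-case upper and lower bounds differ by a logarithmic factor. We also do not know whether the lower bound $n^{1/3}$ holds for a fixed number of candidates.

## Appendix

In the proofs of Theorems 1 and 2, we use the centered variables $x_t$ and $f_{j,t}$. Constants $C$ may change from line to line. They depend only on $\sigma$ and $B$, and also on $\kappa$ when the class is $\mathcal S_\kappa$.

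For $L\in\mathcal L_{210}$, the function $L(e)-e^2$ is $3B^2$-Lipschitz, so

$$P[L(\cdot-a)-L]\ge a^2-(2P|x|+3B^2)|a|.$$

For $L\in\mathcal S_\kappa$, we have $L(x-a)-L(x)\ge\kappa a^2-aL'(x)$. In both classes, $|L'(e)|\le C(1+|e|)$. Hence, for either class, there is a constant $A\ge2\sigma$ such that all minimizers of $PL(\cdot-a)$ lie in $[-A,A]$ whenever $P|x|\le\sigma+1$. Moreover,

$$|L(x-a)-L(x-b)|\le C|a-b|(1+|x|)\qquad(|a|,|b|\le A). \tag{6}$$

The function $|x|$ is uniformly integrable over $\mathcal P$. Together with (6), this shows that if $P^{(k)}\to P$ in $\mathcal P$, then

$$P^{(k)}[L(\cdot-a)-L]\to P[L(\cdot-a)-L]\quad\text{uniformly in }|a|\le A. \tag{7}$$

**Lemma 1.** *A solution $P_t$ of (3) can be chosen measurably. Under Condition A, there is a random variable $Z\ge0$ with $\Pr(Z>z)\le5\exp(-z/2)$ such that, almost surely, for all $i$ and $n$,*

$$\sum_{t=1}^n(Q_t-P_t)h_{i,t}(P_t,\cdot)\le8(1+\sigma)^2\lambda_i\sum_{t=1}^nd_{i,t}(P_t)^2+\frac{2\log(1/\pi_i)+Z}{\lambda_i}. \tag{8}$$

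*In particular, $EZ\le6$, and $Z\le2\log(5/\delta)$ with probability at least $1-\delta$.*

*Proof.* For $P,Q\in\mathcal P$, we have $Pz_{i,t}(P,\cdot)=0$. Minkowski's inequality gives $Qz_{i,t}(P,\cdot)^2\le s_{i,t}(P)^2$. We also use the elementary inequality

$$\exp\psi(z)\le1+z+z^2\qquad(z\in\mathbb R). \tag{9}$$

Let $\Phi(P,Q)=\sum_iW_{i,t}QG_{i,t}(P,\cdot)$. By (9) and $(1+s^2)\exp(-s^2)\le1$, we have $\Phi(P,P)\le1$.

The set $\mathcal P$ is convex, compact and metrizable. By uniform integrability and Skorokhod's representation, $P\mapsto Ph_{i,t}(P,\cdot)$ is continuous. Each $G_{i,t}$ is therefore jointly continuous, and it is bounded by $3$. Thus $\Phi$ is jointly continuous and affine in $Q$.

The minimax inequality of Fan (1972) states that

$$\min_P\sup_Q\Phi(P,Q)\le\sup_P\Phi(P,P)$$

on a compact convex subset of a Hausdorff topological vector space, if $\Phi$ is lower semicontinuous in $P$ and quasi-concave in $Q$. Since $\sup_Q\Phi(P,Q)$ is continuous in $P$, (3) holds on a nonempty open set. Take $P_t$ to be the first solution in a fixed countable dense subset of $\mathcal P$. This choice is measurable.

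Now evaluate all checks at $P_t$, and put

$$U_n=\sum_i\pi_i\prod_{t\le n}\exp\{\psi(z_{i,t}(x_t))-s_{i,t}^2\},$$

$$U_n'=\sum_i\pi_i\prod_{t\le n}\exp\{-\psi(z_{i,t}(x_t))+Q_tz_{i,t}-s_{i,t}^2\}.$$

By (3), $U_n/\prod_{t\le n}(1+t^{-2})$ is a nonnegative supermartingale, and the product is less than $4$. Since $\psi$ is odd, (9) gives

$$Q_t\exp\{-\psi(z_{i,t})\}\le1-Q_tz_{i,t}+s_{i,t}^2\le\exp\{-Q_tz_{i,t}+s_{i,t}^2\}.$$

So $U_n'$ is a nonnegative supermartingale too. Let $Z=2\log\max(1,\sup_nU_n,\sup_nU_n')$. The maximal inequality for nonnegative supermartingales gives the stated tail bound.

Multiplying the $i$-th terms of $U_n$ and $U_n'$ yields

$$\pi_i^2\exp\Big\{\sum_{t\le n}(Q_tz_{i,t}-2s_{i,t}^2)\Big\}\le\exp Z,$$

which is (8). ∎

### Proof of Theorem 1

*Step 1: the random atom.* Let $\zeta$ be uniform on $I=[A+2B,A+2B+1]$, and set

$$\omega=\frac1{n(A+2B+1)},\qquad P^\zeta=(1-\omega)P+\omega\delta_\zeta,$$

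where $\delta_\zeta$ is the point mass at $\zeta$. In centered coordinates, the method reports $P_t^\zeta$, with a fresh $\zeta$ in each period.

Since $P^\zeta|x|\le\sigma+1$, its Bayes forecasts lie in $[-A,A]$. For $|a|\le A$, we have $\zeta-a\ge b_1+\rho_1$. Therefore

$$P^\zeta[L_\theta(\cdot-a)-L_\theta]=R_{\theta,P}(a)-2\omega\zeta a,$$

where $R_{\theta,P}(a)=(1-\omega)P[L_\theta(\cdot-a)-L_\theta]+\omega(a^2-ua)$. The atom thus acts as a random linear perturbation. The next argument is a one-dimensional form of the stability argument for perturbed minimizers (see Suggala & Netrapalli, 2020).

Let $R$ and $\tilde R$ be continuous on $[-A,A]$ with $|R-\tilde R|\le\eta$. For real $\zeta$, let $a(\zeta)$ and $\tilde a(\zeta)$ be the smallest minimizers of $R(a)-2\omega\zeta a$ and $\tilde R(a)-2\omega\zeta a$. For $w>0$, adding the optimality inequalities for $a(\zeta)$ and $\tilde a(\zeta+w)$ gives

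$$a(\zeta)\le\tilde a(\zeta+w)+\eta/(\omega w).$$

The case $R=\tilde R$ shows that $\tilde a$ is nondecreasing. Also, $\int_I\{\tilde a(\zeta+w)-\tilde a(\zeta)\}\,d\zeta\le2Aw$. Hence $E_\zeta(a-\tilde a)_+\le2Aw+\eta/(\omega w)$. By symmetry and optimization over $w$,

$$E_\zeta|a(\zeta)-\tilde a(\zeta)|\le C\sqrt{\eta/\omega}. \tag{10}$$

*Step 2: the checks.* For $L=L_\theta$, write $a=a_L(P^\zeta)$ and $f=f_{j,t}$, and define

$$\begin{aligned}
g_t(P,x)&=E_\zeta[L(x-a)-L(x-f)],\\
\bar g_t(P,x)&=E_\zeta\big[2L\big(x-\tfrac{a+f}2\big)-L(x-a)-L(x-f)\big],\\
\Delta_t(P)&=E_\zeta|a-f|.
\end{aligned}$$

By (6), $|g_t|$ and $|\bar g_t|$ are at most $C\Delta_t(P)(1+|x|)$. By (6), (7) and (10), all three functions are continuous.

For $|a|,|b|\le A$, the difference $L_\theta(x-a)-L_\theta(x-b)$ is $C$-Lipschitz in $\theta$, uniformly in $x$. So a change of at most $n^{-3}$ in each coordinate of $\theta$ changes $R_{\theta,P}$ by at most $Cn^{-3}$. By (6) and (10), it changes each of

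$$\Delta_t,\qquad g_t/(1+|x|),\qquad \bar g_t/(1+|x|)$$

by at most $C/n$.

Choose one parameter for each loss in $\mathcal L$. Let $\Theta_0$ be an $n^{-3}$-net of these parameters with $|\Theta_0|\le\min(|\mathcal L|,Cn^{21})$. For each $\theta\in\Theta_0$, each $j$ and each integer $k\ge0$, use the two checks $g_t$ and $-\bar g_t$. Give them size $C\Delta_t$, rate $2^{-k}$ and prior $1/\{2N|\Theta_0|(k+1)(k+2)\}$.

Now fix any $L\in\mathcal L$, $j$ and $\lambda=2^{-k}$. Evaluate all functions at $P_t$, and put

$$V=\sum_{t\le n}\Delta_t^2,\qquad \ell_k=\log N+\log\min(|\mathcal L|,n)+\log(k+2)+Z.$$

Apply (8) at the nearest net point. The total approximation error is at most $C$, and it can be absorbed because $\ell_k/\lambda\ge\log2$. For a constant $C_1\ge1$, we obtain

$$\max\Big\{\sum_{t\le n}(Q_t-P_t)g_t,\ \sum_{t\le n}(P_t-Q_t)\bar g_t\Big\}\le C_1\Big(\lambda V+\frac{\ell_k}\lambda\Big). \tag{11}$$

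*Step 3: cancelling $V$.* We compare with a midpoint, a familiar device in aggregation (see, e.g., van der Hoeven et al., 2023). For each $\zeta\in I$ and $|b|\le A$, the optimality of $a$ under $P_t^\zeta$ gives

$$P_t[L(\cdot-a)-L(\cdot-b)]\le\frac\omega{1-\omega}|L(\zeta-a)-L(\zeta-b)|\le\frac Cn.$$

Let $T=\sum_{t\le n}P_tg_t$. Taking $b=f$ and then $b=(a+f)/2$, and averaging over $\zeta$, we get

$$T\le C,\qquad T\le\sum_{t\le n}P_t\bar g_t+C. \tag{12}$$

Let $\tilde D$ be the sum in (4), with $E_t$ in place of $E$ and without the positive part. Jensen's inequality gives $\sum_{t\le n}Q_t\bar g_t\le\tilde D-\kappa V/2$.

Suppose that $w:=4C_1\lambda/\kappa\le1$. Then (11) and the second bound in (12) give

$$T\le\tilde D-\kappa V/4+C\ell_k/\lambda.$$

Average this bound and $T\le C$ with weights $w$ and $1-w$. The result is $T\le w\tilde D-C_1\lambda V+C\ell_k/\lambda$. Adding the first bound in (11) cancels $V$:

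$$\sum_{t\le n}E_t[L(y_t-\hat y^*_{L,t})-L(y_t-\hat y_{j,t})]=\sum_{t\le n}Q_tg_t\le\frac{4C_1\lambda}\kappa\tilde D+\frac{C\ell_k}\lambda. \tag{13}$$

Almost surely, this holds for all $L$, $j$, $\kappa$ and $\lambda=2^{-k}\le\kappa/(4C_1)$ at once.

*Step 4: choosing the rate.* Let $\lambda=2^{-k}$ be the largest power of two not exceeding

$$\min\{\kappa,\sqrt{\kappa\Lambda/D}\}/(4C_1),$$

where the square root is infinite if $D=0$. Since $\Lambda\ge1$, we have $2^k\le8C_1(16+D)/\kappa$, and hence $E\ell_k\le C\Lambda$. Taking expectations in (13) proves (5).

On the event $Z\le2\log(5/\delta)$, make the same choice with $D=\tilde D_+$ and with $\log(1/\delta)$ added to $\Lambda$. This is allowed because (13) holds for all admissible $k$ simultaneously, and it proves the second assertion. ∎

### Proof of Theorem 2

For $0<\epsilon\le1$, call $L,\tilde L\in\mathcal S_\kappa$ *$\epsilon$-close* if

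$$L'(e)\le\tilde L'(e+\epsilon)+\epsilon(1+|e|)\quad\text{for all }e, \tag{14}$$

and the same holds with the two losses exchanged. The horizontal shift allows their kinks to be at different places. Suppressing $j$ and $t$, write

$$g_L(P,x)=L(x-a_L(P))-L(x-f_{j,t}).$$

By (7) and uniqueness of the minimizer, $a_L$ and $g_L$ are continuous.

*Step 1: stability.* We claim that $\epsilon$-close losses satisfy, for all $P\in\mathcal P$,

$$|a_L(P)-a_{\tilde L}(P)|\le C\epsilon,\qquad |g_L-g_{\tilde L}|\le C\epsilon(1+|x|). \tag{15}$$

Put $F_L(a)=PL'(\cdot-a)$, which is minus the left derivative of the risk. Optimality and (14) give

$$0\le F_L(a_L)\le F_{\tilde L}(a_L-\epsilon)+C\epsilon.$$

If $a_L-\epsilon>a_{\tilde L}$, then $\kappa$-convexity gives $F_{\tilde L}(a_L-\epsilon)\le-2\kappa(a_L-\epsilon-a_{\tilde L})$. So in either case $a_L-a_{\tilde L}\le C\epsilon$. Symmetry proves the first bound.

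Next, integrate (14) over the interval with endpoints $x-a$ and $x-b$, where $|a|,|b|\le A$. Shifting this interval by $\epsilon$ changes the integral of $\tilde L'$ by at most $C\epsilon(1+|x|)$. By symmetry, the increments of $L$ and $\tilde L$ over the interval differ by at most $C\epsilon(1+|x|)$. Together with the first bound and (6), this proves the second.

*Step 2: nets.* An $\epsilon$-net of a class is a subset such that every member of the class is $\epsilon$-close to one of its elements.

For a loss (2), $L_\theta'$ is the sum of two functions. One is jointly Lipschitz in $(e,\theta)$. The other is a nondecreasing step function with jumps at $-b_2,0,b_1$ and with values Lipschitz in $\theta$. With $r=\|\theta-\tilde\theta\|_\infty$, it follows that

$$L_\theta'(e)\le L_{\tilde\theta}'(e+r)+Cr.$$

Derivatives in $\mathcal S_\kappa$ are nondecreasing. So $\mathcal S_\kappa\cap\mathcal L_{210}$ has an $\epsilon$-net of size at most $(C/\epsilon)^7$.

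For all of $\mathcal S_\kappa$, put $\eta=\epsilon/10$ and $J_k=\{e:2^k\le1+|e|<2^{k+1}\}$ for $k\ge0$. Fix a representation of each loss as in section 2.3, and record, for $i=1,2$:

- the integer $\lfloor c_i/\eta\rfloor$;
- the integers $\lfloor\phi_i(e)/(\eta2^k)\rfloor$ for $e\in\eta\mathbb Z\cap J_k$, for every $k$ with $\eta2^k\le5B^2$.

On the remaining sets $J_k$, any two choices of $\phi_i$ differ by less than $2\eta2^k$. So two losses with the same record satisfy $|L'(e)-\tilde L'(e)|\le5\eta(1+|e|)$ on all of $\eta\mathbb Z$. Rounding $e$ up to the grid and using monotonicity shows that they are $\epsilon$-close.

On $J_k$, the record of $\phi_i$ is a nondecreasing sequence of length $l_k\le C2^k/\eta$. Its values lie in a fixed set of $q_k=\lceil20B^2/(\eta2^k)\rceil$ integers. The logarithm of the number of such sequences is at most

$$\log\binom{l_k+q_k}{q_k}\le q_k\{1+\log(1+l_k/q_k)\}\le C(k+1)2^{-k}/\eta.$$

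Summing over $k$ and counting the records of the $c_i$, we find that $\mathcal S_\kappa$ has an $\epsilon$-net of size at most $\exp(C/\epsilon)$.

*Step 3: the checks.* Let $\mathcal C$ be either $\mathcal S_\kappa\cap\mathcal L_{210}$ or $\mathcal S_\kappa$. For $q\ge0$, take a $2^{-q}$-net $\mathcal C_q$ with $\log|\mathcal C_q|\le H_q$, where $H_q=C(q+1)$ or $H_q=C2^q$, respectively. In both cases $H_q\ge q+1$ and $H_{q+k}\le2^kH_q$.

For every $j$ and both choices of $\mathcal C$, use the following checks.

- *Basic checks.* These are the $g_L$ with $L\in\mathcal L_0$ or $L\in\mathcal C_q$, $q\ge0$. The size is $C|a_L(P)-f_{j,t}|$. The rate is a constant chosen so that the first term on the right of (8) is at most $\frac\kappa2\sum_t(a_L(P_t)-f_{j,t})^2$.
- *Link checks.* For $q,k\ge0$, these are the $g_L-g_{\tilde L}$ with $L\in\mathcal C_{q+k+1}$ and $\tilde L\in\mathcal C_{q+k}$ such that some loss in $\mathcal C$ is $2^{-q-k-1}$-close to $L$ and $2^{-q-k}$-close to $\tilde L$. By (15), the size can be taken to be $C2^{-q-k}$. The rate is $3^k$.

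There are five groups of checks: one for $\mathcal L_0$ and two for each $\mathcal C$. Give each group prior mass $1/5$. Within a group, assign the fraction $2^{-q-1}$ to level $q$ and, for links, the further fraction $2^{-k-1}$ to $k$. Spread the mass uniformly over the remaining indices.

Then $\log(1/\pi_i)$ equals $\log(5N|\mathcal L_0|)$ for $\mathcal L_0$. It is at most $\log N+CH_q$ for the other basic checks, and at most $\log N+C2^kH_q$ for links.

*Step 4: chaining.* We combine chaining with a negative quadratic term, as in Rakhlin & Sridharan (2014). By (1),

$$P_tg_L\le-\kappa(a_L(P_t)-f_{j,t})^2. \tag{16}$$

For $L\in\mathcal L_0$, (8) and (16) immediately give

$$\sum_{t\le n}Q_tg_L\le C\{\log(5N|\mathcal L_0|)+Z\}.$$

For $L\in\mathcal C$, choose $L_r\in\mathcal C_r$ that is $2^{-r}$-close to $L$, for each $r\ge0$. Fix $q$. By (15),

$$g_L-g_{L_q}=\sum_{k\ge0}(g_{L_{q+k+1}}-g_{L_{q+k}}),$$

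and the series converges uniformly after division by $1+|x|$. The link checks therefore give

$$\begin{aligned}
\sum_{t\le n}(Q_t-P_t)(g_L-g_{L_q})&\le C\sum_{k\ge0}\big\{3^kn4^{-q-k}+3^{-k}(\log N+2^kH_q+Z)\big\}\\
&\le C(n4^{-q}+\log N+H_q+Z).
\end{aligned}$$

The basic check for $L_q$, together with (15), gives

$$\sum_{t\le n}(Q_t-P_t)g_{L_q}\le\kappa\sum_{t\le n}(a_L(P_t)-f_{j,t})^2+C(n4^{-q}+\log N+H_q+Z).$$

Adding these two bounds and (16), we obtain, for all $L$, $j$, $n$ and $q$ at once,

$$\sum_{t\le n}Q_tg_L\le C(n4^{-q}+\log N+H_q+Z).$$

Take $q=\lceil\frac12\log_2n\rceil$ for $\mathcal S_\kappa\cap\mathcal L_{210}$ and $q=\lceil\frac13\log_2n\rceil$ for $\mathcal S_\kappa$. Both assertions now follow from the bounds on $Z$ in Lemma 1. ∎

### Proof of Theorem 3

Write $\mathcal R$ for the worst-case penalty under consideration. Unused candidates are duplicates of the others. In each construction $|y_t-\hat y_{j,t}|\le\sigma$, so Condition A holds.

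*The $\log N$ terms.* Both classes contain $e^2$. Let $k=\min(n,\lfloor\log_2N\rfloor)$. Let the candidates enumerate all sign sequences of length $k$, followed by zeros. If the data are a uniformly chosen one of these sequences, the rule has expected cumulative loss at least $k$, while one candidate has loss zero. Some fixed sequence therefore gives $\mathcal R\ge k$. It remains to prove the other terms separately.

*Part (a).* Write $L_u(e)=e^2+u|e|$. For a distribution $P$, let $a(u)=a_{L_u}(P)$, and for $u>0$ let

$$s(u)=2\{a(u)-a(0)\}/u.$$

Since $a(0)$ is the mean, optimality says that $-s(u)$ is a subgradient of $a\mapsto P|\cdot-a|$ at $a(u)$. For $0<u<u'$, monotonicity of subgradients gives

$$\{s(u')-s(u)\}\{s(u')-(u/u')s(u)\}\le0.$$

Thus $s(u')$ lies between $0$ and $s(u)$. In particular, $s(u)$ lies between $s(1/2)$ and $s(1)$ for $u\in[1/2,1]$.

For any number $m$, put

$$\xi=\max_{u\in\{0,1/2,1\}}|a(u)-m(1+u/2)|.$$

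Both $s(1/2)$ and $s(1)$ are within $8\xi$ of $m$. It follows that

$$|a(u)-m(1+u/2)|\le5\xi\qquad(1/2\le u\le1). \tag{17}$$

So three Bayes forecasts constrain all the others in this range.

Draw $\mu$ from a fixed smooth prior density on $[1/2,3/5]$ that vanishes at the endpoints and has finite Fisher information $I_0$. Given $\mu$, let the $y_t$ be iid on $\{-1,1\}$ with mean $\mu$. Put $m_t=E(\mu\mid y_1,\dots,y_{t-1})$, and take the four candidates

$$m_t,\qquad 5m_t/4,\qquad 3m_t/2,\qquad 3/4.$$

For a law on $\{-1,1\}$ with mean $m\in[1/2,3/5]$, the Bayes forecast under $L_u$, $u\in[0,1]$, is $m(1+u/2)$. Let $a_t(u)$ and $\xi_t$ be the quantities above for $\hat P_t$ and $m_t$.

Under the marginal law of the data, $y_t$ has conditional mean $m_t$. The first three candidates are then the true Bayes forecasts for $u=0,1/2,1$. By (1),

$$\sum_tE\xi_t^2\le3\mathcal R.$$

For fixed $\mu$, the fourth candidate is the true Bayes forecast for $u(\mu)=3/(2\mu)-2\in[1/2,1]$. Applying (1) and averaging over $\mu$ gives

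$$\sum_tE\{a_t(u(\mu))-3/4\}^2\le\mathcal R.$$

Both expectations refer to the same joint law.

Since $3/4=\mu(1+u(\mu)/2)$, (17) yields

$$|m_t-\mu|\le5\xi_t+|a_t(u(\mu))-3/4|.$$

By Cauchy–Schwarz, $\sum_tE(m_t-\mu)^2\le104\mathcal R$.

For such a prior, the van Trees inequality (Gill & Levit, 1995) bounds the Bayes mean squared error from below by $1/\{(t-1)I+I_0\}$, where $I$ bounds the Fisher information of one observation. Here that information is $1/(1-\mu^2)\le2$. Summing over $t$ gives $\mathcal R\ge c\log(2n)$.

*Part (b).* We first construct the losses. Put

$$M=\lceil n^{1/3}\rceil,\qquad w=\frac1{8M},\qquad \eta=\frac w6,\qquad \tau_k=\frac12+(4k-2)w\quad(1\le k\le M).$$

Let $T_k(e)$ equal $1$ if $\big||e|-\tau_k\big|\le w$, equal $0$ if $\big||e|-\tau_k\big|\ge2w$, and be linear in between. The supports have disjoint interiors. For $s\in\{-1,1\}^M$, define

$$L_s(0)=0,\qquad L_s'(e)=2e+2\eta\sum_ks_kT_k(e).$$

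The second term is $1/3$-Lipschitz and has total variation $1/6$. So $L_s$ is $5/6$-convex and belongs to $\mathcal S_\kappa$.

For a distribution $P$ with mean $\nu$, the Bayes forecast $a(s)$ under $L_s$ is the unique solution of

$$a=\nu+\eta\sum_ks_kPT_k(\cdot-a).$$

In particular, $|a(s)-\nu|\le\eta$. Put $p_k=PT_k(\cdot-\nu)$, so that $p_k\ge0$ and $\sum_kp_k\le1$. Since $\sum_ks_kT_k$ is $1/w$-Lipschitz,

$$|a(s)-\nu-\eta\langle s,p\rangle|\le\eta/6. \tag{18}$$

If $P$ is supported on $\{-\tau_k,\tau_k\}$ and $|\nu|\le\eta$, then $a(s)=\nu+\eta s_k$ exactly, because $2\eta\le w$.

Let $R=\lfloor16\log M\rfloor+1$. There are $c^1,\dots,c^R\in\{-1,1\}^M$ with

$$\frac1R\sum_{i=1}^Rc^i_kc^i_l\le\frac12\qquad(k\ne l). \tag{19}$$

Indeed, for independent random signs, Hoeffding's inequality bounds the probability of failure by $M^2\exp(-R/8)<1$. Note that $2R+1\le11\log n+26\le N$.

We next construct the data and the candidates. Split the $n$ periods into at most $M$ consecutive blocks of length at most $M^2$. Draw $s^*$ uniformly from $\{-1,1\}^M$. Given $s^*$, the observations are independent, and in block $k$ they take the values $\pm\tau_k$ with mean $-\eta s_k^*$. For $t$ in block $k$, let $m_t=E(-\eta s_k^*\mid y_1,\dots,y_{t-1})$. One candidate always forecasts $0$. The other $2R$ candidates are indexed by $s=\pm c^i$ and forecast $m_t+\eta s_k$.

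Let $a_t(s)=a_{L_s}(\hat P_t)$, and let $\xi_t^2$ be the average of $\{a_t(s)-m_t-\eta s_k\}^2$ over these $2R$ indices. Under the marginal law of the data, candidate $s$ is the true Bayes forecast for $L_s$. For fixed $s^*$, the candidate $0$ is the true Bayes forecast for $L_{s^*}$. Using (1) in both cases,

$$\sum_tE\{\xi_t^2+a_t(s^*)^2\}\le\tfrac{12}5\mathcal R. \tag{20}$$

Fix $t$ in block $k$, and let $p$ correspond to $\hat P_t$. Subtract (18) for $-c^i$ from (18) for $c^i$ and average over $i$. This gives

$$\frac1R\sum_i|c_k^i-\langle c^i,p\rangle|\le\frac16+\frac{\xi_t}\eta.$$

By (19), the left side is at least

$$\frac1R\sum_ic_k^i\big(c_k^i-\langle c^i,p\rangle\big)\ge\frac{1-p_k}2.$$

Hence $p_k\ge2/3-2\xi_t/\eta$.

Let $s^+$ and $s^-$ be $s^*$ with its $k$-th coordinate set to $1$ and $-1$. By (18),

$$a_t(s^+)-a_t(s^-)\ge2\eta p_k-\eta/3\ge\eta-4\xi_t.$$

Therefore $\xi_t^2+a_t(s^+)^2+a_t(s^-)^2\ge\eta^2/18$.

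Condition on the past data, the randomization of the rule and the other coordinates of $s^*$. This determines $\xi_t$ and $a_t(s^\pm)$. The conditional probability $q_t$ that $s_k^*=1$ depends only on the earlier observations in block $k$. We obtain

$$E\{\xi_t^2+a_t(s^*)^2\}\ge\frac{\eta^2}{18}E\min(q_t,1-q_t).$$

With $r=\eta/\tau_k\le2\eta$, the Kullback–Leibler divergence between the two possible laws of one observation is $r\log\frac{1+r}{1-r}\le16\eta^2$. For all earlier observations in the block, it is at most $16\eta^2M^2=1/144$. By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between their two joint laws is below $1/2$. Thus

$$E\min(q_t,1-q_t)=(1-\mathrm{TV})/2\ge1/4.$$

Now (20) gives $\frac{12}5\mathcal R\ge n\eta^2/72$. Since $\eta\ge1/(96n^{1/3})$, we conclude that $\mathcal R\ge cn^{1/3}$.

*Part (c).* Put $\tau=b+\rho/2$ and $F(a)=\{L(\tau-a)+L(\tau+a)\}/2$. The function $F$ is even, and $F''(0)=2-2v/\rho^2<0$. Since $L$ is strictly increasing in $|e|$, $F$ has a minimizer $a^*\in(0,\tau]$, and

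$$d:=\{L(\tau+a^*)-L(\tau-a^*)\}/2>0.$$

Take the constant candidates $\pm a^*$, and let $y_t=\tau\varepsilon_t$ with independent uniform signs $\varepsilon_t$. Any rule has expected cumulative loss at least $nF(a^*)$. The smaller of the two candidates' cumulative losses is $nF(a^*)-d|\sum_t\varepsilon_t|$.

The second and fourth moments of $\sum_t\varepsilon_t$, with Hölder's inequality, give $E|\sum_t\varepsilon_t|\ge\sqrt{n/3}$. So some fixed sign sequence yields $\mathcal R\ge d\sqrt{n/3}$. ∎
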